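# Distribution-free assessment and selection of generative classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the error rate of a generative classifier can be assessed from its own learning sample when the model is wrong and the dimension is large. We treat smoothed discrete Bayesian networks with any fixed graph, and ridge-regularized Gaussian networks with bounded features. These include naive Bayes and linear and quadratic discriminant analysis. Near-ties are broken by a small random perturbation of the class proportions. The number of classes is fixed, and the alphabet sizes and inverse tuning constants are polynomial in the dimension $d$ and the sample size $n$.

Under every distribution, the leave-one-out error rate has mean squared error $O(\sqrt{r/n}\,\log(dn))$. Here $r=1$ for discrete networks, and $r$ is of the order of one plus the in-degree for Gaussian networks. The bound holds at every $n$ for the classifier fitted with one observation withheld, and on average over $\sqrt n$ consecutive sample sizes for the full-sample classifier. For discrete networks it is sharp up to a factor $\log n$.

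Minimizing the leave-one-out error can nevertheless fail among $2n$ models. We introduce a criterion which bounds the error rate of the full-sample classifier with exponentially small failure probability. On average over sample sizes between $n$ and $2n$, it does asymptotically as well as the best of $M$ models when $r\log^{10}(dn)\log M=o(n)$.

**Key-words:** Generative classification, Bayesian network classifiers, Cross-validation, Algorithmic stability, Polynomial threshold functions, Model selection.

## 1 Introduction

A generative classifier fits a probability model to each class and applies Bayes' formula. The model is seldom true, so it should be judged by the error rate it produces. Bouchard and Celeux [4] raised this objection to AIC and BIC, and proposed their Bayesian Entropy Criterion as a substitute for the cross-validated error rate. Their theory assumes a true candidate model of fixed dimension. Yet their last experiment has more variables than observations, and they suggest Bayesian network classifiers [8] as a further application.

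Two questions arise in that setting. Can the cross-validated error rate, which serves as their reference, itself be trusted? And is there a criterion which can be trusted over a very large collection of wrong models?

Two classical approaches bear on these questions. The first is uniform convergence. It needs more observations than the Vapnik–Chervonenkis dimension, which is of order $d$ for naive Bayes, $d^2$ for quadratic discrimination, and up to $2^d$ for a binary network. The sanity-check bounds of Kearns and Ron [12] have the same limitation.

The second approach is stability. Rogers and Wagner [18] and Devroye and Wagner [7] showed that leave-one-out is accurate if one observation rarely changes a prediction; see [2] for a recent form. They verified this under every distribution for local rules and for certain potential function rules. Later results concern a margin loss [5], assume a regular loss and a model for the design [17], or modify the classifier by bagging [19]. Ng and Jordan [14] obtained a logarithmic dependence on $d$ for naive Bayes, provided that little probability lies near the decision boundary.

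The obstacle to a general result is that one observation can move the log-odds by $d/n$ or more, while an arbitrary distribution can put all its mass close to the boundary. We overcome it for a class of rules, defined in Section 2, whose scores are sums of analytic functions of small moment matrices. Under the conventions of the abstract, we prove the following.

- **Cross-validation is valid under every distribution** (Theorem 1). For a discrete network, leave-one-out is consistent as soon as $\log d=o(\sqrt n)$, whatever the graph and the number of parameters. For regularized quadratic discrimination, $d\log^2n=o(n)$ suffices. One observation is withheld from the final fit, or else the error is averaged over $\sqrt n$ sample sizes. A bound is given for every fold size.
- **Exponentially many models can be compared** (Theorem 2). A new criterion gives, at every sample size, simultaneous upper confidence bounds for the error rates of the full-sample classifiers. It satisfies an oracle inequality on average over sample sizes.
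- **The restrictions on cross-validation are real** (Theorem 3). With add-one smoothing and at most one parent per variable, leave-one-out can be inconsistent for $\log d=O(\sqrt n\log n)$. The averaging over sample sizes cannot be dropped, and leave-one-out selection can fail among $2n$ models.

The proofs show that a generative score is very close to a polynomial of logarithmic degree in the indicators of a random part of the sample. We then apply the bound on polynomial threshold functions conjectured by Gotsman and Linial [9], approached by Kane [11], and recently proved in the preprint [15]. It is the only deep result that we quote.

Section 2 describes the classifiers and Section 3 defines the new criterion. Section 4 contains the guarantees, Section 5 the worst-case examples, and Section 6 a discussion.

## 2 Generative classifiers and cross-validation

Let $Z_i=(X_i,Y_i)$ be iid in $\mathcal X\times\{1,\dots,K\}$, and let $S_t=(Z_1,\dots,Z_t)$. A reference size $n\ge3$ is fixed, and all samples have size at most $3n$. The letters $C$ and $c$ denote positive absolute constants.

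A sample $S$ gives each class a score $g_k(x;S)$, the logarithm of its fitted joint density up to a term common to all classes. The classifier is
$$\delta(x;S)=\arg\max_k\,\{g_k(x;S)+\tau U_k\},\qquad 0<\tau\le1 .$$
The $U_k$ are independent and uniform on $[0,1]$. They are drawn once, independently of the data, and expectations include them. Thus $\delta$ agrees with the usual rule except where the two best scores are within $\tau$. Our bounds depend only on $\log(1/\tau)$.

For $z=(x,y)$, put $e(z;S)=\mathbf 1\{\delta(x;S)\ne y\}$. The error rate $R(S)$ is the mean of $e(Z;S)$ over a new observation $Z$.

Split $S_t$ into consecutive folds of size $q$, the last one possibly smaller, and let $F(i)$ be the fold containing $Z_i$. The cross-validated error rate is
$$\mathrm{CV}_q(S_t)=\frac1t\sum_{i=1}^t e\big(Z_i;S_t\setminus F(i)\big).$$
Leave-one-out is $\mathrm{CV}_1$. For discrete networks and diagonal Gaussian models it is obtained by updating sufficient statistics, at about the cost of fitting once and classifying the learning sample.

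**Definition.** Let $B\ge1$. A rule has *order* $(r,T,B)$ if, for every $x$ and $k$,
$$g_k(x;S)=\sum_{j=1}^T f_j\big(A_j(S)\big),\qquad A_j(S)=\sum_{z\in S}\Psi_j(z),$$
where the $\Psi_j(z)$ are positive semidefinite $r\times r$ matrices and the following condition holds.

**(H)** For each value $A$ of $A_j$, there is a holomorphic function $G$ on the complex symmetric matrices with operator norm $\|H\|<1/2$, such that $|G|\le B$ and
$$f_j(A+A^{1/2}HA^{1/2})=G(H)$$
whenever $H$ is real and the argument of $f_j$ is a value of $A_j$.

Both $f_j$ and $\Psi_j$ may depend measurably on $x$ and $k$. Smaller matrices are padded with zeros. Throughout,
$$L=\log(TBn/\tau).$$

Our examples use the proportion term $\log(n_k+1)$, where $n_k$ is the size of class $k$. They also use a fixed directed acyclic graph on $d$ variables, in which $\mathrm{pa}(j)$ is the set of parents of variable $j$, the class not being counted.

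A *discrete network* has alphabet sizes $s_j\le s$ and a smoothing constant $0<\alpha\le1$. With $N_k$ denoting counts in class $k$,
$$g_k(x;S)=\log(n_k+1)+\sum_{j=1}^d\log\frac{N_k(x_j,x_{\mathrm{pa}(j)})+\alpha}{N_k(x_{\mathrm{pa}(j)})+\alpha s_j}.$$

A *Gaussian network* has $\mathcal X=[-1,1]^d$ and at most $p$ parents per variable. Let $\hat\mu_k$ be the class mean. Let $\hat\Sigma_k$ be the maximum likelihood covariance, class-specific or pooled, plus $\lambda I$ with $0<\lambda\le1$. Empty averages are zero. The fitted class density is the product of the conditional densities of $x_j$ given $x_{\mathrm{pa}(j)}$ under $\mathcal N(\hat\mu_k,\hat\Sigma_k)$. The empty graph gives the diagonal models. A complete graph gives regularized quadratic or linear discrimination.

**Proposition 1** *A discrete network has order $(1,\,2d+1,\,C\log(ns/\alpha))$. A Gaussian network has order $(r,\,2d+1,\,Cnr/\lambda)$ with $r=p+K+1$.*

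PROOF. The proportion term and the discrete terms have the form $\pm\log(a+N)$, with $N$ a count and $\alpha\le a\le s$. For $|h|<1/2$, the number $a+N(1+h)$ has positive real part and modulus between $\alpha$ and $s+5n$. This proves the first assertion.

A Gaussian conditional log-density is a difference of two marginal log-densities, each on a set $I$ of at most $p+1$ variables. For class-specific covariances, take
$$\Psi(x',y)=\mathbf 1\{y=k\}\left[(1,x'_I)(1,x'_I)^{\top}+\mathrm{diag}(0,\lambda,\dots,\lambda)\right].$$
If $A=0$, condition (H) holds with a constant $G$. Otherwise $A$ is positive definite. Write $N=A_{00}$ and $v=(1,x_I)$. By the Schur complement formula, minus twice the marginal log-density is
$$|I|\log2\pi+\log\det A-(|I|+1)\log N+N\,v^{\top}A^{-1}v-1 .$$

Replacing $A$ with $A^{1/2}(\mathrm{Id}+H)A^{1/2}$ has three effects. It adds $\operatorname{tr}\log(\mathrm{Id}+H)$ to $\log\det A$. It multiplies $N$ by $1+e^{\top}He$ for a real unit vector $e$. It inserts $(\mathrm{Id}+H)^{-1}$, of norm at most 2, in the quadratic form. The result is holomorphic. It is bounded by $Cr/\lambda$, because $\hat\Sigma_k$ has eigenvalues at least $\lambda$ and diagonal entries at most 2.

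For a pooled covariance, use all observations and replace the leading 1 with the indicator vector $e_y\in\mathbb R^K$. Delete the zero rows and columns belonging to empty classes. The determinant terms are common to all classes and can be dropped. The squared Mahalanobis distance is
$$|S|\left[(e_k,x_I)^{\top}A^{-1}(e_k,x_I)-1/n_k\right],$$
with $e_k$ and $1/n_k$ replaced by zero if class $k$ is empty. The $n_k$ are diagonal entries of $A$ and $|S|$ is their sum. The same argument gives the bound $Cnr/\lambda$. □

## 3 The Differenced Error Criterion

A classifier fitted on the whole sample leaves no observation on which to test it. The idea is to split its score into a few pieces, each of which ignores some observations and can be tested on them.

Set
$$\kappa=\lceil128L\rceil,\qquad J=2\kappa+1,\qquad c_0=10^{-5},$$
and choose a fold size $q\ge1$ with
$$Jq\le c_0n/(4r).\tag{1}$$
For a test point $z=(x,y)$ and a rival class $k\ne y$, the margin is
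$$\Delta(S)=g_y(x;S)-g_k(x;S)+\tau(U_y-U_k).$$

Let $|S|\ge n$. Draw disjoint subsets $F_1,\dots,F_J$ of $S$, each of size $q$, uniformly at random. Write $F_I=\bigcup_{i\in I}F_i$, and define
$$D_j=\sum_{I\subset\{1,\dots,j\}}(-1)^{|I|}\Delta(S\setminus F_I),\qquad \Delta^0=\Delta(S\setminus F_{\{1,\dots,J\}}),$$
$$Q_j=D_{j-1}-D_j=\sum_{I\subset\{1,\dots,j-1\}}(-1)^{|I|}\Delta\big(S\setminus(F_I\cup F_j)\big).$$
Since $D_0=\Delta(S)$,
$$\Delta(S)=Q_1+\dots+Q_J+D_J.\tag{2}$$
Neither $Q_j$ nor $\Delta^0$ uses the observations in $F_j$.

We define alarms $a_j(z)\in\{0,1\}$ by
$$a_1(z)=\mathbf 1\{\Delta^0\le\tau/n\ \text{ or }\ Q_1<\Delta^0/2,\ \text{ for some }k\ne y\},$$
$$a_j(z)=\mathbf 1\Big\{|Q_j|>\frac{|\Delta^0|}{4j(j-1)}\ \text{ for some }k\ne y\Big\},\qquad 2\le j\le J.$$
The *Differenced Error Criterion* is
$$\mathrm{DEC}(S)=E_F\sum_{j=1}^J\frac1q\sum_{z\in F_j}a_j(z),$$
where $E_F$ averages over the choice of the folds. Three remarks explain the definition.

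- The first term is a slightly conservative hold-out error rate.
- The other terms form a penalty for the dependence of the classifier on the held-out data. Like the penalty in [4], it comes from comparing fits and involves no count of parameters.
- The average $E_F$ can be approximated by simulation. One draw involves at most $2^J$ subsamples, a number polynomial in $TBn/\tau$. In a discrete network each term depends on a single count, so its differences can be computed by convolution in $O(J^2q)$ arithmetic operations.

## 4 Behavior of the criteria under an arbitrary distribution

All rules in this section have order $(r,T,B)$, and the law of $Z$ is arbitrary. For a window length $1\le w\le n$, we write
$$\operatorname{Av}=\frac1w\sum_{t=n}^{n+w-1},\qquad \varepsilon(u)=\sqrt{\frac{ru}{n}}+\frac uw .$$

### 4.1 Polynomial approximation of the scores

**Proposition 2** *Fix $x$, $k$ and any sample $S$ of size $t\le3n$. Let $\mathcal L$ be a uniformly random subset of $S$, of a given size at most $c_0t/r$. With probability at least $1-1/n$, the function*
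$$W\mapsto g_k\big(x;(S\setminus\mathcal L)\cup W\big),\qquad W\subset\mathcal L,$$
*is uniformly within $TB\,16^{-\kappa}$ of a polynomial of degree at most $2\kappa$ in the indicators $\mathbf 1\{z\in W\}$, $z\in\mathcal L$.*

The proof uses leverages relative to a random subsample, as in [6], and combines a backward and a forward martingale, as in [1].

PROOF. We may assume that $\mathcal L$ is not empty, so that $t\ge10^5$. Consider one term $f$ of the score. Put its matrices $\Psi_1,\dots,\Psi_t$ in random order, with $\mathcal L$ in the last positions. Let $A_i$ be the partial sums.

Define the leverage and its truncation by
$$\ell(A,\Psi)=\lim_{u\downarrow0}\operatorname{tr}\big((A+u\,\mathrm{Id})^{-1}\Psi\big)\in[0,\infty],\qquad \varphi=\min(1,\kappa\ell).$$
Both are nonincreasing in $A$. When $\ell$ is finite, $\Psi\preceq\ell(A,\Psi)A$. Put
$$N=\lfloor t/2\rfloor,\qquad \varphi_i=\varphi(A_{i-1},\Psi_i),\qquad V=\sum_{N/2<i\le N}\varphi_i .$$

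*Backward step.* If $\ell(A_i,\Psi_i)\le1/2$, then $A_{i-1}\succeq A_i/2$. Hence $\varphi_i\le2\kappa\ell(A_i,\Psi_i)$ in all cases. Also,
$$\sum_{l\le i}\ell(A_i,\Psi_l)=\operatorname{rank}A_i\le r.$$
Given the observations in positions after $i$, the mean of $\varphi_i$ is therefore at most $2\kappa r/i$. These observations determine $\varphi_l$ for $l>i$. Successive conditioning, with $e^u\le1+2u$ on $[0,1]$, gives $Ee^V\le e^{4\kappa r}$. Thus $V\le5\kappa r$ except with probability $e^{-\kappa}$.

*Forward step.* Let $\mu_i$ be the mean of $\varphi_i$ given the first $i-1$ positions, and let
$$\Phi=\sum_{l>N}\varphi(A_N,\Psi_l).$$
By monotonicity, $\mu_i\ge\Phi/t$ for $i\le N$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$E\exp\Big(\tfrac12\sum_{N/2<i\le N}\mu_i-V\Big)\le1 .$$
The sum has at least $t/5$ terms. So $\Phi/10\le V+\kappa$ except with probability $e^{-\kappa}$. The two steps give $\Phi\le60\kappa r$ except with probability $2e^{-\kappa}$.

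*The last positions.* The first $N$ positions determine $\Phi$. Given them, $\mathcal L$ is drawn without replacement from at least $t/2$ observations. If $\Phi\le60\kappa r$, comparison with sampling with replacement [10, Theorem 4] bounds the conditional exponential moment:
$$E\exp\sum_{l\in\mathcal L}\varphi(A_N,\Psi_l)\le\exp(4\Phi|\mathcal L|/t)\le e^{\kappa/64}.$$
Consequently, except with probability $3e^{-\kappa/64}$,
$$\sum_{l\in\mathcal L}\varphi(A_N,\Psi_l)\le\kappa/32.\tag{3}$$

*Expansion.* Assume (3). Call $l\in\mathcal L$ exceptional if $\ell(A_N,\Psi_l)\ge1/\kappa$. There are at most $\kappa/32$ exceptional observations. The matrices of the others sum to at most $A_N/32$.

Fix which exceptional observations lie in $W$. Let $A$ be the sum of their matrices and those of $S\setminus\mathcal L$, so that $A\succeq A_N$. The rest of $W$ adds $A^{1/2}HA^{1/2}$, where $H$ is linear in the indicators and $\|H\|\le1/32$.

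By (H), the function $u\mapsto G(uH)$ is holomorphic and bounded by $B$ for $|u|<16$. Cauchy's inequalities show that the Taylor polynomial of $G$ of degree $\kappa$ approximates $G(H)$ within $B\,16^{-\kappa}$. Multiply its real part by the indicator of the chosen exceptional pattern, and sum over patterns. The resulting polynomial has degree at most $2\kappa$.

Finally, sum over the $T$ terms. The total failure probability is at most $3Te^{-\kappa/64}\le3Te^{-2L}\le1/n$. □

When the approximation holds for classes $y$ and $k$, any signed sum of at most $2^J$ values of $\Delta$ is approximated within
$$\epsilon_0=2^{J+1}TB\,16^{-\kappa}=4TB\,4^{-\kappa}.$$
Put $\eta=\tau/(100nJ^2)$. Since $\kappa\ge128L\ge128$, we have $\epsilon_0\le\eta/10$.

### 4.2 Level crossings

We quote the following result.

**Gotsman–Linial bound** [15]. *Let $P$ be a real polynomial of degree at most $\nu$ on $\{0,1\}^h$, and set $\operatorname{sgn}0=1$. The average sensitivity of $\operatorname{sgn}P$ is at most $8\nu\sqrt h$. Equivalently, $\operatorname{sgn}P$ differs at the two ends of a uniformly random edge with probability at most $8\nu/\sqrt h$.*

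We say that two numbers *straddle* $\theta$ if one is below $\theta-\epsilon_0$ and the other is above $\theta+\epsilon_0$.

**Proposition 3** *Fix a test point, a rival class, the vector $U$ and a real $\theta$.*

*(a) Let $n/2\le t\le2n$, and let $S_t'$ be $S_t$ with one observation replaced by an independent copy. Then $\Delta(S_t)$ and $\Delta(S_t')$ straddle $\theta$ with probability at most $CL\sqrt{r/n}$.*

*(b) Let $0\le j<J$, and assume (1) if $j>0$. Let $D_j(S_t)$ be the difference $D_j$ formed with the first $j$ consecutive blocks of size $q$. For $1\le u\le n/2$,*
$$\operatorname{Av}\Pr\{D_j(S_t)\text{ and }D_j(S_{t-u})\text{ straddle }\theta\}\le CL\,\varepsilon(u).$$

PROOF. (a) Let $h=\lfloor c_0n/(4r)\rfloor$. The claim is trivial if $h=0$. Draw $t-h$ permanent observations and $h$ further pairs. A vector $\xi\in\{0,1\}^h$ selects one member of each pair. Up to order, the two samples at the ends of an edge have the law of $(S_t,S_t')$.

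By exchangeability, Proposition 2 applies with $\mathcal L$ the set of paired observations. Except with probability $2/n$, the margin is within $\epsilon_0$ of a polynomial $P(\xi)$ of degree at most $2\kappa$. An edge whose margins straddle $\theta$ then changes the sign of $P-\theta$. The probability is thus at most $16\kappa/\sqrt h+2/n$.

(b) We let each coordinate govern a block of observations, as in Peres' treatment of noise sensitivity [16]. Let $h=\lfloor c_0n/(4ru)\rfloor$, which we may assume positive. Draw $b$ observations, which include the $j$ differenced blocks, and $h$ further blocks of size $u$. The $l$th further block is present when $\xi_l=1$.

Suppose that $b\ge jq$ and $n\le b+hu\le3n$. Proposition 2 applies with $\mathcal L$ the union of all $j+h$ blocks. Let $\pi_t$ be the probability in the statement. Arguing as in (a), and conditioning on the number $i$ of other blocks present, we get
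$$\sum_{i=0}^{h-1}\binom{h-1}{i}2^{1-h}\,\pi_{b+(i+1)u}\le\frac{CL}{\sqrt h}.$$

The binomial weights are at least $c/\sqrt h$ on some run of $\lceil\sqrt h\rceil$ consecutive indices, starting at $i_0$ say. For $n\le t_0<2n$, the choice $b=t_0-(i_0+1)u$ is admissible and gives
$$\sum_{0\le i<\lceil\sqrt h\rceil}\pi_{t_0+iu}\le CL .$$
Splitting the window into residue classes modulo $u$, we cover it with at most $u+w/\sqrt h$ such progressions. Division by $w$ completes the proof. □

### 4.3 The cross-validated error rate

**Theorem 1** *For every rule of order $(r,T,B)$ and every distribution,*
$$E\big(\mathrm{CV}_1(S_n)-R(S_{n-1})\big)^2\le CKL\sqrt{r/n}.\tag{4}$$
*Moreover, for $1\le q\le n/2$ and $1\le w\le n$,*
$$\operatorname{Av}E\big(\mathrm{CV}_q(S_t)-R(S_t)\big)^2\le CKL\left(\sqrt{\frac{rq}{n}}+\frac qw\right).\tag{5}$$

PROOF. Suppose that two samples give different values of $e(Z;\cdot)$. Then, for some rival class, the two margins straddle zero or one of them has modulus at most $\epsilon_0$. Since $U_k$ is uniform, the second event has probability at most $4\epsilon_0/\tau\le1/n$. Proposition 3 therefore gives
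$$\Pr\{e(Z;S_t)\ne e(Z;S'_t)\}\le\beta:=CKL\sqrt{r/n},\qquad n/2\le t\le2n,\tag{6}$$
$$\operatorname{Av}\Pr\{e(Z;S_t)\ne e(Z;S_{t-q})\}\le CKL\,\varepsilon(q).\tag{7}$$

The rest is the covariance argument of [7, 18]. Put
$$v_i=e(Z_i;S_t\setminus F(i))-R(S_t\setminus F(i)),\qquad \bar R=\frac1t\sum_iR(S_t\setminus F(i)).$$
Each $v_l$ has modulus at most 1, and has mean zero given everything but $Z_l$. If $i\ne l$ lie in the same fold, then $Ev_iv_l=0$.

If they lie in different folds, let $v_i'$ be $v_i$ with $Z_l$ replaced by an independent copy. Then $Ev_i'v_l=0$, so (6) gives $|Ev_iv_l|\le E|v_i-v_i'|\le2\beta$. Hence
$$E(\mathrm{CV}_q(S_t)-\bar R)^2\le1/t+2\beta .$$

For $q=1$ and $t=n$, any two leave-one-out samples differ by one replacement. Thus $E|\bar R-R(S_{n-1})|\le\beta$. In general, the incomplete fold has weight at most $q/n$, and (7) gives
$$\operatorname{Av}E|\bar R-R(S_t)|\le CKL\,\varepsilon(q).$$
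These differences have modulus at most 1, so the same bounds hold for their squares. This proves (4) and (5). □

For $q=1$ and $w=\lceil\sqrt n\rceil$, the two bounds have the same order. For $v$ folds and $w=n$, the bound is $CKL\sqrt{r/v}$.

If $\hat m$ minimizes $\mathrm{CV}_1$ among $M$ rules, (4) also gives
$$E\Big[R_{\hat m}(S_{n-1})-\min_mR_m(S_{n-1})\Big]\le C\sqrt{MKL}\,(r/n)^{1/4}.$$
This is useful for small collections. Large ones call for the criterion of Section 3.

### 4.4 The DEC criterion

**Theorem 2** *Consider $M$ rules of order $(r,T,B)$, fixed before the data are seen, and assume (1). The following holds under every distribution.*

*(a) For each $n\le t\le2n$ and $0<\rho<1$, with probability at least $1-\rho$, all the rules satisfy*
$$R_m(S_t)\le\mathrm{DEC}_m(S_t)+\frac Kn+J\sqrt{\frac{\log(M/\rho)}{2q}} .$$

*(b) For each rule, $\operatorname{Av}E[\mathrm{DEC}_m(S_t)-R_m(S_t)]\le CKL^4\varepsilon(q)$.*

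*(c) If $\hat m$ minimizes $\mathrm{DEC}_m(S_t)$, then*
$$\operatorname{Av}ER_{\hat m}(S_t)\le\min_m\operatorname{Av}ER_m(S_t)+CKL^4\varepsilon(q)+CL\sqrt{\frac{\log M}{q}} .$$

PROOF. (a) Fix a rule, the sample, $U$ and a test point $z$. Apply Proposition 2 to the union of the folds, for all $K$ classes. A monomial of degree less than $J$ misses some fold, so the $J$-fold difference annihilates it. Hence $|D_J|\le\epsilon_0$ for every rival class, except with probability $K/n$ over the folds.

If in addition no alarm is raised, then (2) gives, for every rival class,
$$\Delta(S_t)\ge\frac{\Delta^0}{2}-\sum_{j\ge2}\frac{\Delta^0}{4j(j-1)}-\epsilon_0\ge\frac{\tau}{4n}-\epsilon_0>0 .$$
So $z$ is correctly classified. Let $\bar a_j$ be the mean of $a_j(Z)$ over a new observation. Integrating over $z$, we obtain
$$R(S_t)\le\mathrm{DEC}(S_t)+\frac Kn+\zeta,\qquad \zeta=E_F\sum_{j=1}^J\Big(\bar a_j-\frac1q\sum_{z\in F_j}a_j(z)\Big).\tag{8}$$

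The function $a_j$ does not use $F_j$. Given the other observations, each bracket is thus a centered mean of $q$ independent Bernoulli variables. Hoeffding's lemma, and Jensen's inequality over $j$ and over the folds, give
$$Ee^{u\zeta}\le\exp\big(u^2J^2/(8q)\big),\qquad u>0.\tag{9}$$
Markov's inequality and a union bound prove (a).

(b) Let $\gamma=1/100$. Call an ordered pair of reals $(a,b)$ *distant* if $|a-b|>\gamma|a|+\eta$. All the differences considered have modulus at most $B'=2^J(2TB+1)$.

We first construct a set $\Theta$ of at most $CL$ levels such that every distant pair in $[-B',B']$ straddles one of them. Put
$$\chi(a)=\operatorname{sgn}(a)\log(1+\gamma|a|/\eta),\qquad \Theta=[-B',B']\cap\chi^{-1}\big(\tfrac\gamma2\mathbb Z\big).$$
Then $|\Theta|\le C\log(B'/\eta)\le CL$. Given a distant pair, take the interval of length $\gamma|a|+\eta$ going from $a$ towards $b$, and remove $\epsilon_0$ at each end. Since $\chi'(u)=\gamma/(\eta+\gamma|u|)$, its image has length at least $0.8\gamma/(1+\gamma)>\gamma/2$. Its interior therefore meets $\Theta$.

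For a new test point, write $\Delta=\Delta(S_t)$. Let $\mathcal B$ be the event that, for some rival class, one of the following occurs:

1. $|\Delta|\le2\tau/n$;
2. $(\Delta,\Delta^0)$ is distant;
3. $(D_{j-1},Q_j)$ is distant for some $1\le j\le J$.

For each rival class, the first event has probability at most $4/n$. For the second, apply Proposition 3(b) at each level of $\Theta$, with no differencing and $u=Jq$. For the third, note that $Q_j$ is $D_{j-1}$ computed after deleting $F_j$, and apply it with $u=q$. Altogether,
$$\operatorname{Av}\Pr(\mathcal B)\le CKL^3\varepsilon(q).$$

Outside $\mathcal B$, we have $\eta\le|\Delta|/(200J^2)$ and $|D_j|\le\gamma|D_{j-1}|+\eta$. Hence $|D_j|\le\gamma^j|\Delta|+2\eta$. Both $\Delta^0$ and $Q_1$ are within $0.02|\Delta|$ of $\Delta$, so $a_1$ vanishes when the test point is correctly classified. For $j\ge2$,
$$|Q_j|\le2\gamma^{j-1}|\Delta|+4\eta\le\frac{0.06\,|\Delta|}{j(j-1)}<\frac{|\Delta^0|}{4j(j-1)},$$
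so $a_j$ vanishes. It follows that
$$\sum_ja_j(Z)\le e(Z;S_t)+J\,\mathbf 1_{\mathcal B}.$$
The left side has expectation $E\,\mathrm{DEC}(S_t)$, because $a_j$ does not use $F_j$. This proves (b).

(c) By (9), $E\max_m\zeta_m\le J\sqrt{\log M/(2q)}$. Apply (8) to $\hat m$, use $\mathrm{DEC}_{\hat m}\le\mathrm{DEC}_m$, and then use (b). □

Suppose that $K$ is fixed, $M\ge2$ and $rL^{10}\log M=o(n)$. Take $w=n$ and
$$q=\Big\lceil L^{-3}\sqrt{n\log M/r}\Big\rceil .$$
Then (1) holds for large $n$, and the remainder in (c) tends to zero. For instance, there are at most $2^{d^2}$ graphs on $d$ binary variables. With $\alpha=1$ and $\tau=1/n$, all of them can be compared once $d^2\log^{10}n=o(n)$, although the largest models have more than $2^d$ parameters.

## 5 Worst-case examples

In this section $K=2$ and $n$ is sufficiently large. A *forest classifier* is a discrete network with $\alpha=1$, at most one parent per variable, and alphabets of size at most $n^5+2$. We make its decision oscillate with a count, in the way that a polynomial threshold function approximates parity [3].

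### 5.1 Networks with a prescribed learning curve

**Proposition 4** *Let $1\le\nu\le n$. Let $\Pi(N)=\pm N\prod_i(2N-o_i)$, where the $o_i$ are at most $\nu-1$ odd integers in $[1,4n]$. There are a forest classifier with $d\le n^{C\nu}$ and two class-conditional laws, a class 1 observation being a function of a tag uniform on $\{1,\dots,n^5\}$, such that the following holds for samples of size at most $2n$.*

*(a) If the sample has $N\ge1$ class 1 observations with distinct tags, then a class 1 observation with a new tag is misclassified exactly when $\Pi(N)<0$.*

*(b) If the sample contains a class 2 observation, then class 2 is correctly classified.*

PROOF. *The variables.* For each set $A$ of $a+1$ tags, $1\le a\le\nu$, create a root variable. On a class 1 observation with tag $I$, it equals $0$ if $I\in A$, and $I$ otherwise. On class 2 it equals a special symbol. Give this root two kinds of binary children:

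- $2^{a+1}c_a^+$ children which always equal 0;
- for each map $\sigma:A\to\{0,1\}$, $c_a^-$ children which equal $\sigma(I)$ on class 1 when $I\in A$, and 0 otherwise.

The nonnegative integers $c_a^\pm$ are chosen below.

*Their contributions.* Consider a class 1 test point with a new tag $I$. If $I\notin A$, the value of the root is unseen in both classes, and its children add nothing to the log-odds $g_1-g_2$. If $I\in A$ and $A$ contains $b$ tags of the sample, they add $2^{a+1}\{c_a^+\psi_+(b)+c_a^-\psi_-(b)\}$, where
$$\psi_+(b)=\log\frac{2(b+1)}{b+2},\qquad \psi_-(b)=E\log\frac{2(\mathrm{Bin}(b,1/2)+1)}{b+2}.$$

Let $\mu(du)=du/\log(1/u)$ on $(0,1)$. From $\log(b+1)=\int(1-u^b)\,\mu(du)$ we get $\psi_\pm(b)=\sum_{j\ge1}\binom bj\beta_j^\pm$, with
$$\beta_j^+=(-1)^{j-1}\!\int(1-u)^{j+1}\mu(du),\qquad \beta_j^-=(-1)^j\!\int(u-2^{-j})(1-u)^j\mu(du).$$

Both integrals have modulus at most $\log2$. The first is at least $1/((j+1)(j+2))$, because $\log(1/u)\le(1-u)/u$. Since the density of $\mu$ is increasing, the second is at least
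$$\frac1{j(j+1)\log2}\Big(\frac1{j+2}-2^{-j}\Big),$$
which exceeds $cj^{-3}$ for $j\ge3$. For $j=1,2$ it equals $\frac12\log\frac98$ and $\log\frac98-\frac14\log\frac43$, both positive. So $\beta_j^+$ and $\beta_j^-$ have opposite signs, and
$$cj^{-3}\le|\beta_j^\pm|\le1.\tag{10}$$

Put $n'=n^5-1$, $p_j(N)=\binom Nj/\binom{n'}j$ and $\omega_a^\pm=2^{a+1}\binom{n'}ac_a^\pm$. Summing over the sets $A$ which contain $I$, the children contribute
$$\sum_{j=1}^{\nu}p_j(N)\sum_{a=j}^{\nu}\binom aj\big(\omega_a^+\beta_j^++\omega_a^-\beta_j^-\big).\tag{11}$$

*The multiplicities.* Newton's formula gives $\Pi=\sum_{j=1}^\nu h_jp_j$ with $|h_j|\le n^{C\nu}$. First allow real $\omega_a^\pm\ge0$, and match the coefficients of (11) to the $h_j$ for $j=\nu,\dots,1$. This is possible because the $\beta_j^\pm$ have opposite signs, and it needs only one nonzero $\omega_j^\pm$ for each $j$.

By (10), $\omega_j=\omega_j^++\omega_j^-$ satisfies
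$$\omega_j\le C\nu^3\Big(|h_j|+\sum_{a>j}\nu^{a-j}\omega_a\Big).$$
By induction, $\omega_j\le(C\nu^5)^{\nu-j+1}\max_l|h_l|\le n^{C\nu}$.

Now multiply the $c_a^\pm$ by a number $\Lambda$ and round them down. The rounding errors, the roots and the proportion terms change the log-odds by at most $n^{C\nu}$, whatever $\Lambda$. Since $|\Pi(N)|\ge1$, some $\Lambda\le n^{C\nu}$ gives log-odds with the sign of $\Pi(N)$ and modulus greater than $1\ge\tau$. This proves (a), with $d\le n^{C\nu}$.

For (b), every child favors class 2. Each of the at least $n^5$ roots favors it by a factor of at least $3/2$. This outweighs the proportion terms and the perturbation. □

### 5.2 Limits of cross-validation

**Theorem 3** *(a) For $2\le\nu\le\sqrt n$, there are a forest classifier with $d\le n^{C\nu}$ and a distribution such that, for every $n\le t\le n+\sqrt n$ and $t'\in\{t-1,t\}$,*
$$E\big(\mathrm{CV}_1(S_t)-R(S_{t'})\big)^2\ge c\nu/\sqrt n .$$

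*(b) For $2\le\nu\le n$, $1\le q\le n/2$ and $1\le w\le n$, there are a forest classifier with $d\le n^{C\nu}$ and a distribution such that*
$$\operatorname{Av}E\big(\mathrm{CV}_q(S_t)-R(S_t)\big)^2\ge c\min(1,\nu q/w).$$

*(c) There are a distribution on at most $n^C$ variables and $2n$ forest classifiers, each using a subset of the variables, with the following property. For each $n\le t\le2n$, with probability $1-o(1)$, the minimizer of $\mathrm{CV}_1(S_t)$ has error rate $3/4-o(1)$, while a fixed member of the collection has error rate $1/4$.*

PROOF. We use Proposition 4, with $N$ the number of class 1 observations. The tags of the sample are distinct except with probability $O(n^{-3})$. A test tag is new except with probability $O(n^{-4})$.

(a) Give the classes equal probabilities. Place the nonzero roots of $\Pi$ at $\lfloor n/2\rfloor+i-1/2$, for $1\le i<\nu$. With probability at least $c\nu/\sqrt n$, the tags are distinct, $Y_t=2$, and $N=\lfloor n/2\rfloor+i$ for one such $i$. On this event,
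$$\mathrm{CV}_1(S_t)=\frac Nt\,\mathbf 1\{\Pi(N-1)<0\},\qquad R(S_{t'})=\tfrac12\,\mathbf 1\{\Pi(N)<0\}+o(1).$$
Exactly one of the two indicators equals 1. The two quantities therefore differ by at least $1/3$.

(b) Give class 1 probability one, so that $N=t$. Place the nonzero roots at those points $n-1/2+2iq$, $0\le i\le\nu-2$, which are below $2n$. If $t$ is among the $q$ integers following such a root, then $\Pi(t)$ and $\Pi(t-q)$ have opposite signs.

Complete folds contain at least half of the sample. For these $t$, and distinct tags, we thus have $|\mathrm{CV}_q(S_t)-R(S_t)|\ge1/3$. These $t$ make up a fraction at least $\min(1/2,(\nu-1)q/w)$ of the window.

(c) Give class 1 probability $3/4$. For $2\le m\le2n$, build model $m$ from
$$\Pi_m(N)=-N(2N-2m+3)(2N-2m+1),$$
using the same tag for all models. Among positive integers, $\Pi_m$ is positive only at $m-1$. Model 1 uses no variable.

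With probability $1-o(1)$, the tags are distinct and $N/t=3/4+o(1)$. Model 1 then predicts class 1. Its error rate is $1/4$ and its leave-one-out error is positive. Model $N$ has leave-one-out error zero, and every remaining model has leave-one-out error $N/t$. So model $N$ is selected. Since $\Pi_N(N)<0$, its error rate is $3/4-o(1)$. □

For $\tau\ge1/n$, the classifiers in (a) and (b) have $L=O(\nu\log n)$. Part (a) therefore matches (4) up to a factor $\log n$, and gives inconsistency with $\log d=O(\sqrt n\log n)$. Part (b) matches the term $Lq/w$ of (5) up to the same factor. In particular, ten-fold cross-validation can fail in polynomial dimension even after averaging over $\sqrt n$ sample sizes, where leave-one-out succeeds. Theorem 2 applies to the collection in (c).

## 6 Discussion

For the networks considered here, the sample size needed to assess the error rate is governed by $r\log^2d$. The number of parameters and the truth of the model play no part. Bouchard and Celeux [4] recommended estimating by likelihood and selecting by the purpose of the model, partly on grounds of stability. Inequalities (6) and (7) establish this stability for the predicted labels, under every distribution.

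A plain hold-out sample already gives confidence bounds for a classifier fitted without it. Theorem 2 concerns the classifier refitted on all the data. Theorem 3(c) shows that refitting after selection can be harmful, even when it adds a single observation.

The results have limits. They do not cover mixtures fitted by EM, or a graph learned anew within each fold. We have not shown that the dependence on $r$ is optimal, nor the powers of $L$ in Theorem 2. Finally, the constants in DEC are far too large for samples of usual size, and its practical calibration remains to be studied.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *Proceedings of FOCS*, 2023.

[2] N. Amann, H. Leeb, and L. Steinberger. Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596.

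[3] J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14:135–148, 1994.

[4] G. Bouchard and G. Celeux. Model selection in supervised classification. Research Report 5391, INRIA, 2004.

[5] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Proceedings of ITCS*, 2015.

[7] L. Devroye and T. J. Wagner. Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory*, 25:601–604, 1979.

[8] N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

[9] C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 14:35–50, 1994.

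[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23:151–175, 2014.

[12] M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11:1427–1453, 1999.

[13] I. Nachum, R. Urbanke, and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025. (Obtains the order $n^{-1/2}$ for leave-one-out with the majority rule, the counterpart of Theorem 3(a) for bounded $\nu$.)

[14] A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. In *Advances in Neural Information Processing Systems*, volume 14, 2002.

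[15] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 25 September 2026.

[16] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[17] K. Rahnama Rad, W. Zhou, and A. Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770, 2020.

[18] W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *The Annals of Statistics*, 6:506–514, 1978.

[19] J. A. Soloff, R. F. Barber, and R. Willett. Building a stable classifier with the inflated argmax. In *Advances in Neural Information Processing Systems*, volume 37, 2024.
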